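\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\sph}{\mathbb S}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}

\begin{document}

\title{\textsc{The projection onto the cross\\ by completing the square}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The cross over a real Hilbert space consists of all pairs of mutually
orthogonal vectors. Bauschke, Krishan Lal, and Wang proved that every point
has a nearest point in this nonconvex set, and they determined all the
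nearest points.

We give a short proof of their complete theorem. On the cross, the squared
distance to a given point is a constant plus at most two squares, and the
nearest points are those at which the squares vanish. Existence, uniqueness,
and the set-valued case all come from one identity.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\;\text{$X$ denotes a real Hilbert space, with inner product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.}\;}
\end{equation}
We give $X\times X$ the norm $\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}$ and study
the \emph{cross}
\begin{equation}
\boxed{\;C:=\menge{(x,y)\in X\times X}{\scal{x}{y}=0}.\;}
\end{equation}
The distance from $(x_0,y_0)$ to $C$ is written $d_C(x_0,y_0)$, and
$P_C(x_0,y_0)$ is the set of points of $C$ at which it is attained. To say
that $C$ is \emph{proximinal} means that this set is never empty. The usual
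existence criteria do not help here: in infinite dimensions, $C$ is neither
convex nor weakly closed \cite[Section~1]{cross}.

The projection $P_C$ has been approached in several ways.
\begin{itemize}
\item
For $X=\RR^3$, computing $P_C$ is the \emph{Pl\"ucker correction} problem of
computer vision, which Bartoli and Sturm \cite{BS} treated with singular
value decompositions. For $X=\RR^n$, Cardoso, Miraldo, and Araujo \cite{CMA}
obtained the formula of Proposition~\ref{p:single} below and also discussed
the case $x_0=\pm y_0$. They compare the Lagrange critical points and get
existence from compactness. Elser \cite{Elser} found a formula of the same
shape for more general bilinear constraints.
\item
The complete result in Hilbert space is due to Bauschke, Krishan Lal, and
Wang \cite{cross}. They apply the Lagrange multiplier rule and compare two
critical points. Existence is proved separately, by writing $C$ as a union of
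subspaces $U\times U^\perp$ and estimating with the reflector across $U$.
\item
For the related sets in \cite{hyperbola,paraboloid}, the same authors rotate
$X\times X$ by $\pi/4$, reduce to finitely many scalar variables by the
Cauchy--Schwarz inequality, and then use compactness and the multiplier rule.
The rotation also works for $C$; see Remark~\ref{r:main}\ref{r:rot}.
\item
For a quadratic objective and one quadratic constraint in $\RR^n$, it is
classical that a multiplier which makes the Lagrangian convex certifies that
a feasible critical point is globally optimal; see Mor\'e \cite{More} and
Pong and Wolkowicz \cite{PW}.
\end{itemize}

The purpose of this note is the following. \emph{We derive the whole main
theorem of \cite{cross} from a single identity, which is checked by expanding
two squares.} The idea behind the identity is the classical certificate in
the last item, and neither that idea nor the theorem is claimed as new. The
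contribution is the proof, in which an explicit certificate replaces the
separate arguments for existence, for uniqueness, and for the set-valued
case. It needs no derivatives, compactness, change of coordinates, or
Cauchy--Schwarz inequality, and it relies on no result from the works above.

Section~\ref{sec:aux} contains the identity and a check on one scalar.
In Section~\ref{sec:main} we read off the projection, which is stated in full
as Theorem~\ref{t:main}.

\section{Auxiliary results}
\label{sec:aux}

From now on $(x_0,y_0)\in X\times X$ is fixed, and
\begin{equation}
\boxed{\;F(x,y):=\|x-x_0\|^2+\|y-y_0\|^2.\;}
\end{equation}
Thus $d_C^2(x_0,y_0)=\inf F(C)$, and $P_C(x_0,y_0)$ is the set of minimizers
of $F$ over $C$.

\begin{lemma}[\bf the identity]
\label{l:id}
For every $(x,y)\in C$ and every $\lambda\in\RR$,
\begin{equation}
\label{e:id}
F(x,y)=\|x+\lambda y-x_0\|^2+(1-\lambda^2)\|y\|^2
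-2\scal{y}{y_0-\lambda x_0}+\|y_0\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $\scal{x}{y}=0$, we have
\[
\|x-x_0\|^2=\|x+\lambda y-x_0\|^2-\lambda^2\|y\|^2+2\lambda\scal{y}{x_0}.
\]
Add $\|y-y_0\|^2=\|y\|^2-2\scal{y}{y_0}+\|y_0\|^2$.
\end{proof}

The second lemma supplies the value of $\lambda$ for the generic case.

\begin{lemma}[\bf the parameter]
\label{l:lambda}
Assume that $\scal{x_0}{y_0}\neq0$ and $x_0\neq\pm y_0$, and put
\begin{equation}
\label{e:lambda}
\lambda:=\frac{\|x_0\|^2+\|y_0\|^2-\|x_0+y_0\|\|x_0-y_0\|}{2\scal{x_0}{y_0}}.
\end{equation}
Then $\lambda^2<1$ and $(x_0-\lambda y_0,\,y_0-\lambda x_0)\in C$.
\end{lemma}
\begin{proof}
Write $c:=\scal{x_0}{y_0}$, $s:=\|x_0\|^2+\|y_0\|^2$, and
$r:=\|x_0+y_0\|\|x_0-y_0\|>0$. Then $r^2=(s+2c)(s-2c)=s^2-4c^2$. Hence
$\lambda=(s-r)/(2c)$ is a root of
\[
c\mu^2-s\mu+c=\scal{x_0-\mu y_0}{y_0-\mu x_0},
\]
and $\lambda^2=(s-r)^2/(s^2-r^2)=(s-r)/(s+r)<1$.
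\end{proof}

\section{Main result}
\label{sec:main}

We use \eqref{e:id} twice, first with $\lambda^2<1$ and then with
$\lambda^2=1$.

\begin{proposition}
\label{p:single}
Assume that $\scal{x_0}{y_0}\neq0$ and $x_0\neq\pm y_0$, and define
$\lambda$ by \eqref{e:lambda}. Then the only element of $P_C(x_0,y_0)$ is
\begin{equation}
(p,q):=\frac{1}{1-\lambda^2}\big(x_0-\lambda y_0,\,y_0-\lambda x_0\big),
\end{equation}
and $d_C^2(x_0,y_0)=\lambda\scal{x_0}{y_0}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:lambda}, $1-\lambda^2>0$ and $(p,q)\in C$. The definition of
$(p,q)$ gives $p+\lambda q=x_0$ and $q+\lambda p=y_0$. Substituting
$y_0-\lambda x_0=(1-\lambda^2)q$ in \eqref{e:id}, we get, for all
$(x,y)\in C$,
\begin{equation}
\label{e:two}
F(x,y)=\|x+\lambda y-x_0\|^2+(1-\lambda^2)\|y-q\|^2+\kappa,
\end{equation}
where $\kappa:=\|y_0\|^2-(1-\lambda^2)\|q\|^2$ is a constant. Both squares
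vanish if and only if $y=q$ and $x=x_0-\lambda q=p$. So $(p,q)$ is the unique
minimizer of $F$ over $C$. Since $\scal{p}{q}=0$, the minimum is
\[
F(p,q)=\|\lambda q\|^2+\|\lambda p\|^2
=\lambda\scal{p+\lambda q}{q+\lambda p}=\lambda\scal{x_0}{y_0}.\qedhere
\]
\end{proof}

Let $\sph:=\menge{u\in X}{\|u\|=1}$.

\begin{proposition}
\label{p:multi}
Assume that $y_0=\lambda x_0$ with $\lambda\in\{-1,1\}$. Then
$d_C^2(x_0,y_0)=\|y_0\|^2$,
\begin{equation}
\label{e:multi}
P_C(x_0,y_0)=\big\{(0,y_0)\big\}\cup
\menge{(0,y_0)+\big(\scal{u}{x_0}u,-\scal{u}{y_0}u\big)}{u\in\sph},
\end{equation}
and this set contains $(x_0,0)$.
\end{proposition}
\begin{proof}
The two middle terms of \eqref{e:id} are now zero. Thus, for all
$(x,y)\in C$,
\begin{equation}
\label{e:one}
F(x,y)=\|x+\lambda y-x_0\|^2+\|y_0\|^2.
\end{equation}
The first term vanishes at $(x_0,0)\in C$. So the minimum is $\|y_0\|^2$, and
the minimizers are the points of $C$ with $x+\lambda y=x_0$. These are the
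pairs
\[
\big(x,\lambda(x_0-x)\big)=(0,y_0)+(x,-\lambda x)
\quad\text{with}\quad \scal{x}{x_0}=\|x\|^2.
\]
The last condition holds for $x=0$. For $x=tu$ with $t\neq0$ and $u\in\sph$,
it says that $t=\scal{u}{x_0}$. Its solutions are therefore $0$ and the
vectors $\scal{u}{x_0}u$ with $u\in\sph$. As
$\lambda\scal{u}{x_0}=\scal{u}{y_0}$, this is \eqref{e:multi}.
\end{proof}

Together, the two propositions give the main theorem of \cite{cross}.

\begin{theorem}[\bf Bauschke--Krishan Lal--Wang]
\label{t:main}
The cross $C$ is proximinal. Each $(x_0,y_0)\in X\times X$ falls under
exactly one of the following cases.
\begin{enumerate}[(i)]
\item\label{t:1}
If $\scal{x_0}{y_0}=0$, then $d_C(x_0,y_0)=0$ and
$P_C(x_0,y_0)=\{(x_0,y_0)\}$.
\item\label{t:2}
If $\scal{x_0}{y_0}\neq0$ and $x_0\neq\pm y_0$, then the number $\lambda$ in
\eqref{e:lambda} differs from $\pm1$,
\begin{equation}
P_C(x_0,y_0)=
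\Big\{\frac{1}{1-\lambda^2}\big(x_0-\lambda y_0,\,y_0-\lambda x_0\big)\Big\},
\end{equation}
and
\begin{equation}
\tfrac12d_C^2(x_0,y_0)=\tfrac12\lambda\scal{x_0}{y_0}
=\frac{\|x_0\|^2+\|y_0\|^2-\|x_0+y_0\|\|x_0-y_0\|}{4}.
\end{equation}
\item\label{t:3}
If $\scal{x_0}{y_0}\neq0$ and $x_0=\pm y_0$, then
$\tfrac12d_C^2(x_0,y_0)=\tfrac14(\|x_0\|^2+\|y_0\|^2)$, and $P_C(x_0,y_0)$ is
the set \eqref{e:multi}, which has more than one element.
\end{enumerate}
\end{theorem}
\begin{proof}
In \ref{t:1}, the point lies in $C$. Item \ref{t:2} is
Lemma~\ref{l:lambda} and Proposition~\ref{p:single}. Item \ref{t:3} is
Proposition~\ref{p:multi}, because $\|x_0\|=\|y_0\|\neq0$ and hence
$(x_0,0)\neq(0,y_0)$. In each case $P_C(x_0,y_0)\neq\varnothing$.
\end{proof}

\begin{remark}
\label{r:main}
The proof is now complete. We add four comments.
\begin{enumerate}[(i)]
\item {\bf (origin of the identity)}
The right side of \eqref{e:id} is the Lagrangian
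$F(x,y)+2\lambda\scal{x}{y}$ with the square completed in $x$. It is convex
exactly when $\lambda^2\leq1$ (for $X\neq\{0\}$), which is the link with
\cite{More}. There is no need to guess \eqref{e:lambda}. For $\lambda^2<1$
the Lagrangian has the single minimizer $(p,q)$ on $X\times X$, and requiring
$(p,q)\in C$ gives the quadratic equation in the proof of
Lemma~\ref{l:lambda}.
\item\label{r:rot} {\bf (comparison with the rotation method)}
The rotation of \cite{hyperbola,paraboloid} carries $C$ to
$\{(u,v)\mid\|u\|=\|v\|\}$, and for this set the multiplier rule can be
avoided. One must still align $u$ and $v$ with the rotated data, using the
Cauchy--Schwarz inequality and its equality case. One then minimizes over the
common norm, rotates back, and converts the answers into the forms stated in
Theorem~\ref{t:main}. None of these steps occurs above: \eqref{e:two} and
\eqref{e:one} display the minimizers in the original variables.
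\item {\bf (completeness)}
No limit was taken, so Theorem~\ref{t:main} holds in every real inner product
space.
\item {\bf (quadratic growth)}
In case \ref{t:2}, let $(x,y)\in C$ and $(h,k):=(x-p,y-q)$. Then
\eqref{e:two} yields
\[
F(x,y)-d_C^2(x_0,y_0)=\|h\|^2+2\lambda\scal{h}{k}+\|k\|^2
\geq(1-|\lambda|)\|(h,k)\|^2.
\]
Hence every minimizing sequence in $C$ converges in norm to $(p,q)$.
\end{enumerate}
\end{remark}

We close with the two certificates in the plane.

\begin{example}
Let $X=\RR$. For $(x_0,y_0)=(2,1)$ we have $\lambda=\tfrac12$, and
\eqref{e:two} says that
\[
(x-2)^2+(y-1)^2=\big(x+\tfrac12y-2\big)^2+\tfrac34y^2+1
\quad\text{whenever } xy=0.
\]
Thus $P_C(2,1)=\{(2,0)\}$. For $(x_0,y_0)=(1,1)$, \eqref{e:one} says that
\[
(x-1)^2+(y-1)^2=(x+y-1)^2+1\quad\text{whenever } xy=0.
\]
Thus $P_C(1,1)=\{(1,0),(0,1)\}$.
\end{example}

\end{document}
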